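\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\new}{\mathrm{new}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Block CUR at No Extra Cost:\\ A Spectral R\"odl Nibble for Groups of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the columns of a matrix can be retrieved only in predefined blocks of size $s$, one would like each block to be worth $s$ freely chosen columns. In general a factor of order $\log s$ is lost, even if every block has orthonormal columns. We introduce the \emph{block codegree}, which measures how often two blocks overlap in two directions at once, and prove that the loss disappears when it is small. Well-conditioned blocks of small codegree attain the twice-Ramanujan bound of Batson, Spielman and Srivastava with only $1+\eps$ times as many columns as that bound allows, where each retrieved block is reweighted by an $s\times s$ matrix. The required codegree does not depend on the dimensions. For $s=1$ the result is the Batson--Spielman--Srivastava theorem, and for coordinate subspaces it is the Frankl--R\"odl--Pippenger theorem on nearly perfect hypergraph covers. We deduce Block CUR bounds that match the optimal constant for individual columns, and a restricted invertibility theorem that selects nearly $k/s$ whole blocks in dimension $k$. Codegree $e^{-O(s\log s)}$ suffices, and codegree $e^{-\Omega(s)}$ is necessary.
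\end{abstract}

\section{Introduction}

Approximating a matrix by a few of its columns involves a conflict between theory and access. The sharpest guarantees choose columns one at a time, each to supply what the earlier ones lack. Many systems, however, deliver columns only in fixed groups, such as the scenes of a video or the contents of a storage node. Oswal, Jain, Xu and Eriksson~\cite{oswal} formalized this restriction as the Block CUR problem. They bounded the number of blocks needed in terms of a \emph{block stable rank} $\alpha\in[1,s]$, where $s$ is the block size. In their distributed experiments, $g$ blocks were about as accurate as $gs$ individually sampled columns.

We ask when a much stronger statement holds: when do $g$ blocks achieve the best guarantees known for $gs$ freely chosen columns? Two classical settings frame the question.

\textbf{Single columns.} Suppose $\sum_i v_iv_i^T=I_k$. Independent sampling may need about $k\ln k$ vectors merely to span $\R^k$. The barrier method of Batson, Spielman and Srivastava (BSS)~\cite{bss} finds, for any $d>1$, a well-conditioned weighted sum of about $dk$ of them. Applied to blocks, this method may use only one direction from each block it retrieves, and so wastes a factor $s$.

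\textbf{Coordinate blocks.} If each block consists of $s$ coordinate vectors, then the blocks are the edges of a hypergraph, and spanning means covering its vertices. Even regular hypergraphs can need far more than $k/s$ edges. For example, take the nonzero points of $\mathbb F_2^t$ as vertices and the complements of linear hyperplanes as edges. Then $k/s<2$, but a cover needs $t=\log_2(2s)$ edges. The R\"odl nibble~\cite{rodl,fr,ps} shows that $(1+o(1))k/s$ edges suffice if every \emph{pair} of vertices lies in few edges.

\textbf{Main contributions.} We prove one theorem that contains both results (Theorem~\ref{thm:main}). It rests on a definition of codegree for arbitrary blocks, in terms of the principal angles between them. When the codegree is small, $(1+\eps)dk/\alpha$ blocks achieve the condition number that BSS obtain from $dk$ columns (see Table~\ref{tab}).

For low-rank approximation, $(1+\eps)c/\alpha$ blocks of small codegree give squared Frobenius error within a factor $(1+\eps)c/(c-k)$ of the best rank-$k$ error (Theorem~\ref{thm:cur}). When $\alpha=s$, this asymptotically matches the optimal bound for $c$ unrestricted columns. The same theorem covers CUR decompositions in which both rows and columns come in blocks. We also prove a block restricted invertibility theorem, show that the codegree must be exponentially small in $s$, and verify the hypothesis for randomly formed blocks.

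\section{Setup and background}

\subsection{Notation}

For $A\in\R^{m\times n}$, we write $A^{(i)}$ for its $i$-th block of columns, $i\in[G]$. Blocks have $s$ columns; narrower blocks are padded with zeros, and zero blocks are discarded. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, its best rank-$k$ approximation is $A_k$, and its pseudoinverse is $A^\dagger$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For symmetric matrices, $\ip XY=\tr(XY)$, and $\pm X\preceq J$ means $-J\preceq X\preceq J$. In that case $X=J^{1/2}OJ^{1/2}$ for a symmetric $O$ with $\|O\|\le1$. The adjugate of $Y\succ0$ is $\adj Y=(\det Y)Y^{-1}$. If $J$ has eigenvalues $\lambda_a$, then $e_2(J)=\sum_{a<b}\lambda_a\lambda_b$. We often use the identity $\|X^{1/2}YX^{1/2}\|=\|Y^{1/2}XY^{1/2}\|$ for $X,Y\succeq0$, and the convexity of the inverse:
\begin{equation}\label{eq:convex}
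Y^{-1}\succeq X^{-1}-X^{-1}(Y-X)X^{-1}\qquad(X,Y\succ0).
\end{equation}

\subsection{The block selection problem and other related work}

Our benchmark for individual columns is the following result.

\begin{theorem}[\cite{bss}]\label{thm:bss}
If $\sum_iv_iv_i^T=I_k$ and $d>1$, there are weights $t_i\ge0$, at most $\lceil dk\rceil$ of them nonzero, with
\[
(1-d^{-1/2})^2I\preceq\sum_it_iv_iv_i^T\preceq(1+d^{-1/2})^2I .
\]
\end{theorem}

Relative-error CUR decompositions were introduced in~\cite{dmm}, and the method of Theorem~\ref{thm:bss} is an ingredient of the order-optimal ones~\cite{bw}. Guruswami and Sinop~\cite{gs} proved that every matrix has $c$ columns $C$ with
\begin{equation}\label{eq:gs}
\|A-CC^\dagger A\|_F^2\le\frac{c+1}{c+1-k}\,\|A-A_k\|_F^2 ,
\end{equation}
and that this trade-off is optimal up to lower-order terms.

For blocks, \cite{oswal} obtains relative error $1+\eps$ in column selection from $O(k^2/(\alpha\eps^2))$ blocks, and leaves a block version of the BSS method to future work. Sums of positive semidefinite matrices of any rank can be sparsified to accuracy $\theta$ with $O(k/\theta^2)$ terms~\cite{dhs}, a bound that gains nothing from the block size. The matrix Chernoff inequality~\cite{tropp} gains the factor $\alpha$ and loses $\log k$. Recent higher-rank Kadison--Singer theorems~\cite{kathuria,sy,bansal} give discrepancy $O(\sqrt{\delta\log 2s})$ for positive semidefinite matrices of rank $s$ and norm $\delta$ that sum to the identity. By repeated halving, they reduce the loss to $O(\log 2s)$. The example in the introduction shows that no reweighting can remove this loss in general. Haddock, Murray and Scott~\cite{hms} analyze greedy block pivoting by volume, and observe that without further assumptions $g$ blocks give guarantees only at rank $g$.

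In combinatorics, R\"odl~\cite{rodl} introduced the nibble to prove the Erd\H os--Hanani conjecture. Frankl and R\"odl~\cite{fr} and Pippenger (see~\cite{ps}) identified small codegree as a sufficient condition, and Kahn~\cite{kahn} gave the version for fractional covers. These proofs track a set of uncovered vertices, which has no direct counterpart for general subspaces. We know of no earlier spectral version of these theorems.

\section{The spectral nibble algorithm}

Throughout this section, $V_1,\dots,V_G\in\R^{m\times s}$ are blocks with
\[
P:=\sum_iV_iV_i^T\preceq I .
\]
The blocks of the top $k$ right singular vectors of $A$ give $P=I_k$. We allow $P\neq I$ in order to handle ridge regularization. The goal is to approximate $P$ by $M=\sum_iV_iT_iV_i^T$, where $T_i\succeq0$ and few $T_i$ are nonzero. Thus a block must be retrieved whole, after which its columns may be recombined.

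The algorithm repeatedly solves the following semidefinite program, which depends on a tolerance $\eta\in(0,1)$.

\begin{definition}
A \textbf{supply} is a family $K_i\succeq0$ with $\range K_i\subseteq\range V_i$ and $\|\sum_iK_i-P\|\le\eta$. The \textbf{price} of $Z\succ0$ is
\[
\pi(Z)=\min_{\text{supplies}}\ \sum_i\|Z^{1/2}K_iZ^{1/2}\| .
\]
\end{definition}

\subsection{Algorithm details}

Given $\theta,\eps\in(0,1)$, set
\begin{gather*}
\eta=\frac{\eps^2\theta}{100},\qquad \vartheta=\theta-3\eta,\qquad p=1-\vartheta,\qquad q=1+\vartheta,\\
\nu=\frac1p-\frac1q,\qquad \kappa=\frac{(1-\eta)\vartheta^2}{\nu}=\frac{(1-\eta)\vartheta pq}{2},\qquad \zeta=\frac{\eta^3\vartheta^2p^3}{24s}.
\end{gather*}
The algorithm maintains the gaps $X^-$ and $X^+$ between $M$ and a lower and an upper barrier. At all times we write
\[
H^\pm=(X^\pm)^{-1},\quad N^\pm=(X^\pm+\zeta I)^{-1},\quad H=H^++H^-,\quad N=N^++N^- .
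\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Spectral nibble}
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $V_1,\dots,V_G$, $\theta$, $\eps$. \qquad \textbf{Output:} $M$ and the selected blocks.

\noindent Start from $t=0$, $M=0$, $X^-=\vartheta pI$, $X^+=\vartheta qI$, $Z=I$. While $t<1$, perform a round:
\begin{enumerate}
\item \emph{Supply:} By a fixed rule, choose a supply $(K_i)$ attaining $\pi(Z)$. Let $K=\sum_iK_i$.
\item \emph{Rates:} Let $\rho_i=\|K_i^{1/2}(\kappa H+\eta I)K_i^{1/2}\|/(\kappa\nu)$ and $\rho=\sum_i\rho_i$. Let $h=\min\{1-t,\ \eta/((1+\nu)\rho)\}$, with $h=1-t$ if $\rho=0$.
\item \emph{Block selection:} Select block $i$ with probability $h\rho_i$, and put $F=(K_i/\rho_i)^{1/2}$. With the remaining probability $1-h\rho$, select nothing and put $F=0$.
\item \emph{Update:} Let $\Delta=F(q^{-1}I+FH^+F)^{-1}F$. Add $\Delta$ to $M$, add $h$ to $t$, and set
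\[
X^-_\new=X^--(1-2\eta)phK+\Delta,\qquad X^+_\new=X^++(1+\eta)qhK-\Delta .
\]
\item \emph{Martingale:} Set $Z_\new=Z+\kappa(N_\new-\E N_\new)$, where $\E$ averages over the choice in step 3.
\end{enumerate}
\hrule\medskip

If block $i$ is selected, then $\Delta\succeq0$ has range inside $\range V_i$, so $M$ has the required form. Let $g$ be the total number of selections. Each round solves one semidefinite program of polynomial size. The expected number of rounds is at most $1+(1+\nu)\E g/\eta$, because $h\rho=\eta/(1+\nu)$ in every round but the last.

\subsection{Theoretical results and discussion}

Two quantities control $g$. The first is the fractional number of blocks that the matrix requires.

\begin{definition}
\textbf{Scores} are positive numbers $x_i\ge\|V_i\|^2$. Their \textbf{total} is $\tau=\sum_ix_i$.
\end{definition}

Always $\tau\ge\tr P/s$. The block stable rank of~\cite{oswal} is $\alpha=\min_i\|V_i\|_F^2/\|V_i\|^2$. The block leverage scores divided by $\alpha$, that is $x_i=\|V_i\|_F^2/\alpha$, are scores with $\tau=\tr P/\alpha$. The second quantity describes how the blocks interact.

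\begin{definition}
The \textbf{block codegree} is
\[
\gamma=\frac1\tau\sum_{i,j\in[G]}\frac1{x_ix_j}\sum_{a<b}\sigma_a^2(V_i^TV_j)\,\sigma_b^2(V_i^TV_j).
\]
\end{definition}

A pair of blocks contributes nothing if $V_i^TV_j$ has rank one, however large its norm. In particular, $\gamma=0$ when $s=1$. Our main result is the following.

\begin{theorem}[Spectral nibble]\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\theta,\eps\in(0,1)$ and
\[
\gamma_0=\Big(\frac{\eps\theta(1-\theta)}{2s}\Big)^{c_0s}.
\]
Suppose the blocks have scores with total $\tau$ and codegree $\gamma\le\gamma_0$. Then Algorithm 1 halts almost surely, and:
\begin{enumerate}
\item[(a)] $(1-\theta)(P-\theta I)\prec M\prec(1+\theta)(P+\theta I)$;
\item[(b)] $\E\big[\big((1-\theta)^{-1}M+I-P\big)^{-1}\big]\preceq(1+\eps)\theta^{-1}I$;
\item[(c)] $\E g\le(1+\eps)\tau/\theta^2$. If also $\tau\ge1/\gamma_0$, then $g\le(1+\eps)\tau/\theta^2$ with probability at least $1-\eps$.
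\end{enumerate}
\end{theorem}

Section~\ref{sec:sketch} outlines the argument, and the Appendix gives full proofs of all results. We first discuss the consequences.

\textbf{Twice-Ramanujan sparsifiers from blocks.} Take $P=I_k$ and $\theta=d^{-1/2}$. Then at most $(1+\eps)d\tau$ blocks support a matrix $M$ with
\[
(1-d^{-1/2})^2I\preceq M\preceq(1+d^{-1/2})^2I .
\]
For $s=1$, letting $\eps\to0$ recovers Theorem~\ref{thm:bss}. For $\tau=k/s$, the selected blocks contain at most $(1+\eps)dk$ columns. Since $d$ can be arbitrarily close to $1$, this approaches the $k$ columns needed just to span.

\begin{table}[t]
\centering\small
\caption{Blocks sufficient for a $(1\pm\theta)^2$ approximation of $P=I_k$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
Result & Number of blocks & Weights & Hypothesis\\ \hline
BSS for any rank~\cite{dhs} & $O(k/\theta^2)$ & scalar & none\\
Matrix Chernoff~\cite{tropp} & $O(\log 2k)\cdot k/(\alpha\theta^2)$ & scalar & none\\
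Halving with \cite{kathuria,sy,bansal} & $O(\log 2s)\cdot k/(\alpha\theta^2)$ & scalar & none\\
Theorem~\ref{thm:main} & $(1+\eps)\cdot k/(\alpha\theta^2)$ & $s\times s$ & $\gamma\le\gamma_0$\\ \hline
\end{tabular}
\end{table}

\textbf{Block CUR.} For a real number $0<c<\rank A$, let $\lambda_c>0$ solve $\sum_j\sigma_j^2/(\sigma_j^2+\lambda_c)=c$. The \emph{column blocks at level $c$} are
\[
V_i=(AA^T+\lambda_cI)^{-1/2}A^{(i)} .
\]
They satisfy $P\preceq I$ and $\tr P=c$, so the leverage-based scores have total $c/\alpha$. The row blocks at level $r$ are defined in the same way from $A^T$.

\begin{theorem}\label{thm:cur}
For $\eps\in(0,1)$ there is $\gamma_1=(\eps/2s)^{O(s)}$ such that the following holds whenever $\max\{k,1/\gamma_1\}<c,r<\rank A$.

If the column blocks at level $c$ have scores with total $\tau_C$ and codegree at most $\gamma_1$, then some matrix $C$ made of at most $(1+\eps)\tau_C$ column blocks of $A$ satisfies
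\[
\|A-CC^\dagger A\|_F^2\le(1+\eps)\,\frac{c}{c-k}\,\|A-A_k\|_F^2 .
\]
If also the row blocks at level $r$ have scores with total $\tau_R$ and codegree at most $\gamma_1$, then there are $C$ and $R$, made of at most $(1+\eps)\tau_C$ column blocks and $(1+\eps)\tau_R$ row blocks, such that $U=C^\dagger AR^\dagger$ gives
\[
\|A-CUR\|_F^2\le(1+\eps)\Big(1+\frac k{c-k}+\frac k{r-k}\Big)\|A-A_k\|_F^2 .
\]
\end{theorem}

When $\tau_C=c/s$, the first bound uses at most $(1+\eps)c$ columns and asymptotically matches~\eqref{eq:gs}. Individual rows, as in~\cite{oswal}, have codegree zero. Note that the hypothesis concerns the blocks at level $c$, which involve the whole spectrum of $A$, and that computing these blocks and $U$ requires access to $A$.

\textbf{Hypergraph covers.} For coordinate blocks, $\gamma$ is a mean square of the usual codegrees. Theorem~\ref{thm:main} then gives the Frankl--R\"odl--Pippenger theorem in Kahn's fractional form.

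\begin{corollary}\label{cor:cover}
Give the edges of an $s$-uniform hypergraph weights $x_e>0$ such that every vertex lies in edges of total weight at least $1$, and every pair of vertices lies in edges of total weight at most $\delta$. For a suitable $\delta=(\eps/2s)^{O(s)}$, at most $(1+\eps)\sum_ex_e$ edges cover all the vertices.
\end{corollary}

\textbf{Restricted invertibility.} The spectral counterpart of a nearly perfect matching is a block form of the Bourgain--Tzafriri theorem~\cite{bt}.

\begin{corollary}\label{cor:rit}
Let $B_i\in\R^{k\times s}$ have orthonormal columns, with $\sum_ix_iB_iB_i^T=I_k$. Suppose the blocks $\sqrt{x_i}B_i$, with scores $x_i$, have codegree at most a suitable $(\eps/2s)^{O(s)}$. Then one can choose at least $(1-\eps)k/s-1$ of the $B_i$ whose concatenation has full column rank and smallest singular value at least $\eps^2/(150s^2)$.
\end{corollary}

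Without the codegree hypothesis, this fails by a factor of about $s$. In a disjoint union of projective planes with $s$ points per line, at most $k/(s^2-s+1)$ coordinate blocks are jointly linearly independent.

\subsection{Proof sketch of main result}\label{sec:sketch}

The proof has two parts. The first shows that the barriers are never crossed, and makes no assumption on the codegree. The second shows that the blocks are selected at the right total rate.

\textbf{Barrier lemma.} The barriers come from~\cite{bss}. Sampling in proportion to the resolvents is due to Lee and Sun~\cite{ls}, matrix-valued barriers appear in~\cite{cmp}, and adding a multiple of the identity to the sampling density appears in~\cite{dc}. We choose the weight $\Delta$ so that both resolvents are supermartingales in the semidefinite order, without losing the BSS constant. The resolvents are unbounded, so we regularize them to $N^\pm$ and let $Z$ follow the martingale part of $N$.

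\begin{lemma}\label{lem:barrier}
Let $\Lambda=32s/(\eta\zeta^4)$. In every round, with $\E$ conditional on the past:
\begin{enumerate}
\item[(i)] $X^\pm_\new\succ0$ and $\E H^\pm_\new\preceq H^\pm-\frac{\eta p}{4}\,hH^\pm KH^\pm$;
\item[(ii)] $\eta I+\kappa N\preceq Z\preceq\Lambda I$;
\item[(iii)] $\E X^\pm_\new-X^\pm\preceq3hK$ and $\tr K\le(s/\eta)\pi(Z)$;
\item[(iv)] $\pm(Z_\new-Z)\preceq J$ for a random $J\succeq0$ with $\tr J\le\Lambda$, $\|\E J\|\le\Lambda h$ and $\tr\E J\le\Lambda\tau h$.
\end{enumerate}
\end{lemma}

\textbf{Price stability lemma.} The selection rate $\rho$ is bounded by roughly $\pi(Z)/\theta^2$, and $\pi(I)\le\tau$. As $Z$ fluctuates, a fixed supply becomes expensive, because each block pays for its worst direction. The key step is that the supply can be rebalanced so that the price barely rises. This holds for any bounded martingale with small jumps.

\begin{lemma}\label{lem:stable}
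Let $\gamma\le1\le\Lambda$. Let $Z_0=I,Z_1,\dots,Z_{n_*}$ be a martingale on a finite probability space, with $\eta I\preceq Z_n\preceq\Lambda I$. Suppose $\pm(Z_n-Z_{n-1})\preceq J_n$ for an adapted sequence $J_n\succeq0$ that always satisfies
\[
\tr J_n\le\Lambda,\qquad\sum_n\|\E_{n-1}J_n\|\le\Lambda,\qquad\sum_n\tr\E_{n-1}J_n\le\Lambda\tau ,
\]
where $\E_{n-1}$ is the conditional expectation at time $n-1$. Then, with $\Gamma=(2s\Lambda/\eta)^{O(s)}$,
\[
\E\,\pi(Z_{n_*})\le\tau+\Gamma\gamma^{1/8}\tau,\qquad
\E\big(\pi(Z_{n_*})-\tau\big)_+\le\Gamma\gamma^{1/8}\tau+\Gamma\sqrt\tau .
\]
\end{lemma}

To prove this, put $Y_i=I+V_i^T(Z-I)V_i/x_i$ and try $K_i=V_i(\adj Y_i)V_i^T$. Since $Y_i\adj Y_i=(\det Y_i)I$, block $i$ costs at most $x_i\det Y_i$. Determinants and adjugates are affine along rank-one changes, and small codegree means that a jump of $Z$ looks almost like a rank-one change from inside a typical block. So the total cost stays near $\tau$, and $\sum_iK_i$ stays near $P$ on average. A second barrier argument repairs the family at small cost so that it is near $P$ in spectral norm. This repair is what removes all dependence on the dimension.

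For hypergraphs, $\det Y_i$ is a product of vertex martingales. Such products are familiar from the nibble and from the martingale analysis of online edge coloring~\cite{bsvw}.

\section{Examples}

We report no numerical experiments. Instead, two constructions show the reach of the codegree hypothesis.

\subsection{Randomly formed blocks}

\begin{proposition}\label{prop:random}
Let $\sum_{j=1}^nv_jv_j^T\preceq I$ and $\|v_j\|^2=c/n$ for all $j$. Partition the vectors uniformly at random into $n/s$ blocks of size $s$, and let $x_i=\|V_i\|^2$. Then
\[
\tau\ge\frac cs,\qquad\E\tau\le\frac cs\Big(1+\frac s{\sqrt c}\Big),\qquad\E\gamma\le\frac{s^2c}{n}+\frac{11s^3}{c}.
\]
\end{proposition}

Fix $s$, and let $c\to\infty$ with $c=o(n)$. By Markov's inequality, $\tau=(1+o(1))c/s$ and $\gamma=o(1)$ with probability tending to one. So if the columns of a matrix have equal leverage at level $c$, then storing them in random blocks costs asymptotically nothing relative to~\eqref{eq:gs}.

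\subsection{Blocks that cannot be packed}

\begin{proposition}\label{prop:lower}
For every integer $d\ge2$ there is $c_d>0$ such that, for all large $s$, some family of blocks has $P=I_k$, $\tau=k/s$ and $\gamma\le e^{-c_ds}$, and no $d\tau$ of its blocks span $\R^k$.
\end{proposition}

For fixed $\theta$ and $\eps$, the best threshold in Theorem~\ref{thm:main} therefore lies between $e^{-O(s\log s)}$ and $e^{-\Omega(s)}$. Like the classical nibble, the theorem is an asymptotic statement about large matrices with small blocks.

\section{Conclusion}

Well-conditioned blocks of small codegree achieve the same sparsification and column selection bounds as freely chosen columns, including the leading constants. The proof places the barrier method and the R\"odl nibble within a single process. Three questions remain open: whether the $T_i$ can be taken to be scalar, whether codegree $e^{-O(s)}$ suffices, and whether all the blocks can be partitioned into nearly optimal sparsifiers, as the Pippenger--Spencer theorem~\cite{ps} suggests.

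\appendix
\section{Supplementary Material}

We first derive Theorem~\ref{thm:main} from the two lemmas. We then prove the lemmas, and finally the consequences and examples.

\subsection{Proof of Theorem~\ref{thm:main}}

Unmarked sums run over the rounds of the algorithm, so $\sum h\le1$. Since $p\ge1-\theta$ and $\vartheta\ge\theta/2$, we have $\Lambda/\eta\le(2s/(\eps\theta(1-\theta)))^{O(1)}$. We can therefore choose $c_0$ so that $\Gamma\gamma_0^{1/8}\le\eta$ and $\gamma_0\le\eta^2/2$.

\textbf{The average price.} Let $t_j,Z_j$ be the values after $j$ rounds. The time $t_{j+1}$ is determined by the first $j$ rounds. Hence, for $u\in[0,1)$, the index $j(u)=\min\{j:t_{j+1}>u\}$ is a stopping time. By Lemma~\ref{lem:barrier}(ii),(iv) and $\sum h\le1$, Lemma~\ref{lem:stable} applies to the martingale stopped at $\min\{j(u),n\}$, for every $n$. For any function $\varphi\ge0$,
\[
\sum_{j<n}(t_{j+1}-t_j)\varphi(Z_j)\le\int_0^1\varphi\big(Z_{\min\{j(u),n\}}\big)\,du .
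\]
Taking expectations and letting $n\to\infty$ gives
\begin{equation}\label{eq:avg}
\E\sum h\,\pi(Z)\le(1+\eta)\tau,\qquad\E\sum h\,(\pi(Z)-\tau)_+\le\eta\tau+\Gamma\sqrt\tau .
\end{equation}

\textbf{The cost of regularization.} We have $H^\pm-N^\pm=\zeta H^\pm N^\pm\preceq\zeta(H^\pm)^2$. By Lemma~\ref{lem:barrier}(ii) and $\kappa\le1$, it follows that $\kappa H+\eta I\preceq Z+\zeta\sum_\pm(H^\pm)^2$. Therefore
\begin{equation}\label{eq:rate}
(1-\eta)\vartheta^2\rho\le\pi(Z)+\omega,\qquad\text{where }\ \omega=\zeta\sum_\pm\tr(H^\pm KH^\pm).
\end{equation}
Fix a sign. The initial gap $X_0^\pm$ is $aI$ for some $a\ge\vartheta p$. Sum Lemma~\ref{lem:barrier}(i) over the first $n$ rounds, and then use \eqref{eq:convex} and Lemma~\ref{lem:barrier}(iii):
\begin{align*}
\frac{\eta p}4\,\E\sum_{j<n}h\tr(H^\pm KH^\pm)&\le\tr H_0^\pm-\E\tr H_n^\pm\\
&\le a^{-2}\,\E\tr(X_n^\pm-X_0^\pm)\le\frac{3s}{\eta\vartheta^2p^2}\,\E\sum h\,\pi(Z).
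\end{align*}
By \eqref{eq:avg} and the choice of $\zeta$,
\begin{equation}\label{eq:omega}
\E\sum h\omega\le\eta(1+\eta)\tau .
\end{equation}

\textbf{Part (c).} Put $\mu=\tau/((1-\eta)\vartheta^2)$. The choice of $\eta$ gives $\mu\le(1+\eps/10)\tau/\theta^2$. By \eqref{eq:avg}--\eqref{eq:omega},
\[
\E g=\E\sum h\rho\le(1+\eta)^2\mu\le(1+\eps)\tau/\theta^2 .
\]
Every round but the last has $h\rho=\eta/(1+\nu)$, so the algorithm halts almost surely.

Now suppose $\tau\ge1/\gamma_0$. Then $\Gamma\sqrt\tau\le\eta\tau$, and the same three inequalities give $\E(\sum h\rho-\mu)_+\le4\eta\mu$. The difference $g-\sum h\rho$ is a sum of martingale differences with conditional variances at most $h\rho$. Its second moment is thus at most $\E g\le2\mu\le\eta^2\mu^2$. Hence $\E(g-\mu)_+\le5\eta\mu$, and Markov's inequality gives
\[
\Pr\big[g>(1+\eps)\tau/\theta^2\big]\le\frac{5\eta\mu}{0.9\,\eps\tau/\theta^2}\le\eps .
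\]

\textbf{Parts (a) and (b).} At termination $\sum h=1$, so $\bar K=\sum hK$ satisfies $\|\bar K-P\|\le\eta$. Thus $(1-2\eta)\bar K\succeq P-3\eta I$ and $(1+\eta)\bar K\preceq P+3\eta I$. Since $\vartheta+3\eta=\theta$,
\begin{align*}
0\prec X^-&=\vartheta pI+M-(1-2\eta)p\bar K\preceq M-p(P-\theta I),\\
0\prec X^+&=\vartheta qI-M+(1+\eta)q\bar K\preceq q(P+\theta I)-M .
\end{align*}
Part (a) follows because $q\le1+\theta$ and $M/p\preceq M/(1-\theta)$. The first line also gives $(1-\theta)^{-1}M+I-P\succeq X^-/p$. Apply Lemma~\ref{lem:barrier}(i) and Fatou's lemma to each quadratic form of $H^-$. At termination, this yields $\E[pH^-]\preceq pH_0^-=\vartheta^{-1}I\preceq(1+\eps)\theta^{-1}I$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

We use induction on the rounds, so we may assume that $X^\pm\succ0$ and $Z\succ0$. The definition of $\rho_i$ gives $F(\kappa H+\eta I)F\preceq\kappa\nu I$. It also gives $h\|H^{1/2}KH^{1/2}\|\le h\nu\rho\le\eta$. Since $\kappa\nu\le1$, we obtain
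\begin{equation}\label{eq:basic}
\begin{gathered}
FHF\preceq\nu I,\qquad F^2\preceq\eta^{-1}I,\qquad\E F^2=hK,\\
0\preceq\Delta\preceq qF^2,\qquad hK\preceq\eta X^\pm,\qquad\|K\|\le2 .
\end{gathered}
\end{equation}
Let $\bar X^-=X^--(1-2\eta)phK$ and $\bar X^+=X^++(1+\eta)qhK$ be the gaps if nothing is selected. Define $\bar H^\pm$, $\bar N^\pm$ and $\bar N$ from them.

\textbf{Part (i), lower barrier.} By \eqref{eq:basic}, $\bar X^-\succeq(1-\eta)X^-\succ0$. Hence
\[
q^{-1}I+FH^+F+F\bar H^-F\preceq\frac{q^{-1}+\nu}{1-\eta}\,I=\frac{I}{(1-\eta)p}.
\]
The Woodbury identity gives
\[
H^-_\new=\bar H^--\bar H^-F\big(q^{-1}I+FH^+F+F\bar H^-F\big)^{-1}F\bar H^-\preceq\bar H^--(1-\eta)p\,\bar H^-F^2\bar H^- .
\]
By \eqref{eq:convex}, $H^-\succeq\bar H^--(1-2\eta)ph\bar H^-K\bar H^-$. Therefore $\E H^-_\new\preceq H^--\eta ph\bar H^-K\bar H^-$.

\textbf{Part (i), upper barrier.} Since $\bar H^+\preceq H^+$, we have $q^{-1}I+FH^+F-F\bar H^+F\succeq q^{-1}I$. The Schur complement criterion then gives $\bar X^+-\Delta\succ0$, and the Woodbury identity gives
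\begin{equation}\label{eq:upper}
H^+_\new=\bar H^++\bar H^+F\big(q^{-1}I+FH^+F-F\bar H^+F\big)^{-1}F\bar H^+\preceq\bar H^++q\bar H^+F^2\bar H^+ .
\end{equation}
By \eqref{eq:convex}, $H^+\succeq\bar H^++(1+\eta)qh\bar H^+K\bar H^+$. Therefore $\E H^+_\new\preceq H^+-\eta qh\bar H^+K\bar H^+$.

For either sign, write $\bar X^\pm=X^\pm+bK$ with $|b|\le3h$. Then
\[
H^\pm K^{1/2}=\bar H^\pm K^{1/2}\big(I+bK^{1/2}H^\pm K^{1/2}\big),
\]
and the last factor has norm at most $1+3\eta\le2$. So $H^\pm KH^\pm\preceq4\bar H^\pm K\bar H^\pm$. As $q\ge p$, part (i) follows.

\textbf{Parts (ii) and (iii).} The first claim of (iii) follows from $\E\Delta\preceq qhK$ and $(1+\eta)q\le3$. The function $y\mapsto y/(1+\zeta y)$ is operator monotone and operator concave, and it maps $H^\pm$ to $N^\pm$. So (i) gives $\E N^\pm_\new\preceq N^\pm$. In the other direction, \eqref{eq:convex} gives
\[
N^\pm-\E N^\pm_\new\preceq3hN^\pm KN^\pm\preceq6h\zeta^{-2}I .
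\]
After $n$ rounds,
\[
Z_n=I-\kappa N_0+\kappa N_n+\kappa\sum_{j\le n}(N_{j-1}-\E_{j-1}N_j).
\]
Here $\kappa N_0\preceq\kappa H_0=(1-\eta)I$ and $\kappa\le1/2$. Thus
\[
\eta I+\kappa N_n\preceq Z_n\preceq(1+\zeta^{-1}+6\zeta^{-2})I\preceq8\zeta^{-2}I ,
\]
which proves (ii) and continues the induction. Since $Z\succeq\eta I$, we have $\tr K\le s\sum_i\|K_i\|\le(s/\eta)\pi(Z)$. This completes (iii).

\textbf{Part (iv).} By \eqref{eq:convex} and \eqref{eq:basic}, $0\preceq\bar N^--N^-_\new\preceq q\bar N^-F^2\bar N^-$. The calculation \eqref{eq:upper}, with $\bar X^++\zeta I$ in place of $\bar X^+$, gives $0\preceq N^+_\new-\bar N^+\preceq q\bar N^+F^2\bar N^+$. Let $J'=\sum_\pm\bar N^\pm F^2\bar N^\pm$. Since $\kappa q\le1$, we have $\pm\kappa(N_\new-\bar N)\preceq J'$. So we may take $J=J'+\E J'$. By \eqref{eq:basic} and $\rank F\le s$,
\[
\tr J\le\frac{4s}{\eta\zeta^2},\qquad\|\E J\|\le\frac{8h}{\zeta^2},\qquad\tr\E J\le\frac{4h}{\zeta^2}\tr K .
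\]
The supply $K_i=V_iV_i^T$ shows that $\pi(Z)\le\|Z\|\tau\le8\zeta^{-2}\tau$. With (iii), this gives $\tr\E J\le\Lambda\tau h$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

In this proof, $\Gamma\ge1$ denotes a quantity bounded by $(2s\Lambda/\eta)^{O(s)}$ that may change from line to line. Put $B_i=V_i/\sqrt{x_i}$ and $P_i=B_iB_i^T$, so that $\|B_i\|\le1$ and $\sum_ix_iP_i=P$. For an $m\times m$ matrix $J$, write $J^{[i]}=B_i^TJB_i$.

\subsubsection{The codegree map}

Define the linear map
\[
\Phi(J)=\sum_ix_iB_i\big((\tr J^{[i]})I-J^{[i]}\big)B_i^T .
\]
For $J\succeq0$, the inner matrix lies between $0$ and $(\tr J^{[i]})I$. Hence $\Phi(J)\succeq0$, and
\begin{equation}\label{eq:phi}
\begin{gathered}
\sum_ix_i\tr J^{[i]}\le\tr J,\qquad\tr\Phi(J)\le s\tr J,\qquad\|\Phi(J)\|\le s\|J\|,\\
2\sum_ix_ie_2(J^{[i]})=\ip{\Phi(J)}J\le\|\Phi(J)\|\tr J .
\end{gathered}
\end{equation}
Put $\delta_n=\|\Phi(J_n)\|$. The codegree enters the proof only through the estimate
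\begin{equation}\label{eq:delta}
\E\sum_n\delta_n\le2\Lambda\sqrt\gamma\,\tau .
\end{equation}

To prove it, let $\mathsf S$ swap the two factors of $\R^m\otimes\R^m$, and consider the symmetric matrix $W=\sum_ix_i(P_i\otimes P_i)(I-\mathsf S)$. The nonzero eigenvalues of $P_iP_j$ are the squared nonzero singular values of $B_i^TB_j$. Therefore
\[
\|W\|_F^2=2\sum_{i,j}x_ix_j\Big[(\tr P_iP_j)^2-\tr\big((P_iP_j)^2\big)\Big]=4\gamma\tau .
\]
So the quadratic form $z^T\Psi z:=\|W(z\otimes I)\|_F^2$ has $\Psi\succeq0$ and $\tr\Psi=4\gamma\tau$. For a unit vector $z$,
\[
\Phi(zz^T)=\sum_ix_i\big((z^TP_iz)P_i-P_izz^TP_i\big)=(z\otimes I)^TW(z\otimes I),
\]
so $\|\Phi(zz^T)\|\le(z^T\Psi z)^{1/2}$. Expanding $J\succeq0$ in its eigenvectors and applying Cauchy--Schwarz gives $\|\Phi(J)\|\le(\tr J)^{1/2}\ip\Psi J^{1/2}$. By hypothesis, $\E\sum_n\tr J_n\le\Lambda\tau$ and $\E\sum_n\ip\Psi{J_n}\le\Lambda\tr\Psi$. Another application of Cauchy--Schwarz proves \eqref{eq:delta}.

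\subsubsection{Determinants and adjugates are almost martingales}

Let $Y,D,J$ be symmetric matrices of order at most $s$. Suppose that $Y$ and $Y+D$ lie between $\eta I$ and $\Lambda I$, that $\pm D\preceq J$, and that $\tr J\le\Lambda$. Then
\begin{equation}\label{eq:det}
\begin{gathered}
|\det(Y+D)-\det Y|\le\Lambda^s\tr J,\\
|\det(Y+D)-\det Y-\ip{\adj Y}D|\le(2\Lambda)^se_2(J).
\end{gathered}
\end{equation}
The first bound follows from the mean value theorem, because $0\preceq\adj(Y+uD)\preceq\Lambda^sI$ for $u\in[0,1]$. For the second, work in an eigenbasis of $D$. Then $\det(Y+D)$ is a sum over sets of eigenvalues of $D$, in which each term is their product times the complementary principal minor of $Y$. The sets of size zero and one contribute $\det Y+\ip{\adj Y}D$. Every other term has absolute value at most $\Lambda^s\sigma_1(D)\sigma_2(D)$. Finally, $\sigma_1\sigma_2$ is submultiplicative and $D=J^{1/2}OJ^{1/2}$ with $\|O\|\le1$, so $\sigma_1(D)\sigma_2(D)\le\sigma_1(J)\sigma_2(J)\le e_2(J)$.

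Now define
\[
Y_{i,n}=I-B_i^TB_i+Z_n^{[i]},\qquad Q_{i,n}=x_i\adj Y_{i,n},\qquad w_n=\sum_ix_i\det Y_{i,n}.
\]
Then $\eta I\preceq Y_{i,n}\preceq\Lambda I$ and $\eta^sx_iI\preceq Q_{i,n}\preceq\Lambda^sx_iI$. Initially $Q_{i,0}=x_iI$ and $w_0=\tau$. Each $Y_{i,n}$ is a martingale whose increments lie between $-J_n^{[i]}$ and $J_n^{[i]}$.

The linear term in \eqref{eq:det} has conditional mean zero. So \eqref{eq:phi} gives
\[
|w_n-w_{n-1}|\le\Lambda^s\tr J_n,\qquad|\E_{n-1}(w_n-w_{n-1})|\le\Gamma\,\E_{n-1}\delta_n .
\]
The martingale part of $w_{n_*}$ has variance at most $\Lambda^{2s}\,\E\sum_n(\tr J_n)^2\le\Gamma\tau$. With \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:w}
\E w_{n_*}\le\tau+\Gamma\sqrt\gamma\,\tau,\qquad\E|w_{n_*}-\tau|\le\Gamma\sqrt\gamma\,\tau+\Gamma\sqrt\tau .
\end{equation}

For a unit vector $z\in\R^s$, the number $z^T(\adj Y)z$ is the determinant of the compression of $Y$ to $z^\perp$. The compression of $J\succeq0$ has trace $z^T((\tr J)I-J)z$, and by interlacing its $e_2$ is at most $e_2(J)$. Apply \eqref{eq:det} to these compressions, and write $\partial Q_{i,n}=Q_{i,n}-Q_{i,n-1}$. This gives
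\begin{equation}\label{eq:adj}
\begin{gathered}
\pm\partial Q_{i,n}\preceq\Lambda^sx_i\big((\tr J_n^{[i]})I-J_n^{[i]}\big),\\
\|\E_{n-1}\partial Q_{i,n}\|\le(2\Lambda)^sx_i\,\E_{n-1}e_2(J_n^{[i]}).
\end{gathered}
\end{equation}
Write $\mathbf Q_n=(Q_{i,n})_i$, and give such families the norm $|\mathbf Q|=\sum_i\|Q_i\|$. Summing \eqref{eq:adj} over $i$ and using \eqref{eq:phi},
\begin{equation}\label{eq:Q}
|\partial\mathbf Q_n|\le\Gamma,\qquad|\E_{n-1}\partial\mathbf Q_n|\le\Gamma\,\E_{n-1}\delta_n .
\end{equation}

\subsubsection{Repairing the supply}

The family $B_iQ_{i,n}B_i^T$ need not be a supply. We repair it by scaling some terms down and adding positive semidefinite corrections. For symmetric $S$ with $\|S\|<1$, let
\[
\Omega(S)=\tr\big[(I-S)^{-1}+(I+S)^{-1}-2I\big]\ge0,
\]
and let $\Omega(S)=\infty$ otherwise. On the open set $\mathcal D$ of families with $\frac12\eta^sx_iI\prec Q_i\prec2\Lambda^sx_iI$, define
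\[
f(\mathbf Q)=\min_{y_i\in[0,1],\ E_i\succeq0}\Big\{\sum_i\tr E_i+\Omega(S)\Big\},\qquad
S=\frac1\eta\Big(\sum_iB_i(y_iQ_i+E_i)B_i^T-P\Big).
\]
The choice $y_i=0$, $E_i=x_iI$ has $S=0$ and value $s\tau$. The sublevel sets are compact, so the minimum is attained. Also $f(\mathbf Q_0)=0$.

A minimizer for $\mathbf Q_n$ gives a supply $K_i=B_i(y_iQ_{i,n}+E_i)B_i^T$. Since $Z_n^{[i]}\preceq Y_{i,n}$,
\[
\|Z_n^{1/2}B_iQ_{i,n}B_i^TZ_n^{1/2}\|\le\|Q_{i,n}^{1/2}Y_{i,n}Q_{i,n}^{1/2}\|=x_i\det Y_{i,n}.
\]
Hence $\pi(Z_n)\le w_n+\Lambda f(\mathbf Q_n)$. In view of \eqref{eq:w}, it remains to prove
\begin{equation}\label{eq:goal}
\E f(\mathbf Q_{n_*})\le\Gamma\gamma^{1/8}\tau .
\end{equation}

\textbf{The function $f$ is Lipschitz.} Let $\mathbf Q,\mathbf Q'\in\mathcal D$, and let $(y,E)$ be optimal for $\mathbf Q$. With $u_i=2\|Q_i'-Q_i\|/(\eta^sx_i)$, we have $Q_i'\preceq(1+u_i)Q_i$. Put
\[
y_i'=\frac{y_i}{1+u_i},\qquad E_i'=E_i+y_i'\big((1+u_i)Q_i-Q_i'\big)\succeq0 .
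\]
Then $y_i'Q_i'+E_i'=y_iQ_i+E_i$, so $S$ is unchanged, and $\tr(E_i'-E_i)\le\Gamma\|Q_i'-Q_i\|$. By symmetry,
\begin{equation}\label{eq:lip}
|f(\mathbf Q')-f(\mathbf Q)|\le\Gamma\,|\mathbf Q'-\mathbf Q| .
\end{equation}

\textbf{Linearization.} Condition on the past at time $n-1$. Fix a minimizer $(y,E)$ for $\mathbf Q_{n-1}$, with its matrix $S$, and put $H_1=(I-S)^{-1}$ and $H_2=(I+S)^{-1}$. For a symmetric perturbation $\mathbf U=(U_i)$, let
\[
D(\mathbf U)=\frac1\eta\sum_iy_iB_iU_iB_i^T,\qquad L_n(\mathbf U)=\ip{H_1^2-H_2^2}{D(\mathbf U)} .
\]
Reusing $(y,E)$ shows that
\begin{equation}\label{eq:reuse}
f(\mathbf Q_{n-1}+\mathbf U)-f(\mathbf Q_{n-1})\le\Omega(S+D(\mathbf U))-\Omega(S),
\end{equation}
and the right side has derivative $L_n$ at $\mathbf U=0$. Replace $\mathbf U$ by $\pm u\mathbf U$, bound the left side below by \eqref{eq:lip}, and let $u\to0$. This yields
\begin{equation}\label{eq:L}
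|L_n(\mathbf U)|\le\Gamma\,|\mathbf U| .
\end{equation}

Next, move $(y,E)$ along the segment towards $(0,(x_iI)_i)$. Along it, $S$ becomes $(1-u)S$. The objective has nonnegative derivative at $u=0$, so $\Theta=(H_1^2-H_2^2)S$ has trace at most $s\tau$. An eigenvalue $\lambda$ of $S$ corresponds to the eigenvalue $4\lambda^2/(1-\lambda^2)^2$ of $\Theta$, and to the eigenvalue $2+(6\lambda^2-2\lambda^4)/(1-\lambda^2)^2$ of $H_1^2+H_2^2$. Hence
\begin{equation}\label{eq:theta}
2I\preceq H_1^2+H_2^2\preceq2I+2\Theta,\qquad\Theta\succeq0,\qquad\tr\Theta\le s\tau .
\end{equation}

\textbf{The second-order term.} Let $D=D(\partial\mathbf Q_n)$ and $\Xi=\eta^{-1}\Lambda^s\Phi(J_n)$. By \eqref{eq:adj}, $\pm D\preceq\Xi$. Put
\[
a_n=\ip{H_1^2+H_2^2}\Xi,\qquad b_n=\|\Xi\|\le a_n .
\]
By \eqref{eq:theta} and \eqref{eq:phi}, $\E_{n-1}a_n\le\Gamma(\tr\E_{n-1}J_n+\tau\|\E_{n-1}J_n\|)$. With the hypotheses and \eqref{eq:delta}, this gives
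\begin{equation}\label{eq:ab}
\E\sum_na_n\le\Gamma\tau,\qquad\E\sum_nb_n\le\Gamma\sqrt\gamma\,\tau .
\end{equation}
We claim that the remainder $r_n=f(\mathbf Q_n)-f(\mathbf Q_{n-1})-L_n(\partial\mathbf Q_n)$ satisfies
\begin{equation}\label{eq:rem}
r_n\le\Gamma a_n^{3/4}b_n^{1/4}.
\end{equation}
By \eqref{eq:Q}, \eqref{eq:lip} and \eqref{eq:L}, we always have $r_n\le\Gamma$. If $a_nb_n>1/4$, then $a_n^{3/4}b_n^{1/4}\ge\sqrt{a_nb_n}>1/2$, and \eqref{eq:rem} follows.

Suppose instead that $a_nb_n\le1/4$. For $l=1,2$,
\[
\|\Xi^{1/2}H_l\Xi^{1/2}\|\le\|\Xi^{1/2}\|\,\|H_l\Xi^{1/2}\|_F\le\sqrt{a_nb_n}\le\tfrac12 .
\]
Writing $D=\Xi^{1/2}O\Xi^{1/2}$ with $\|O\|\le1$, we get $\|H_l^{1/2}DH_l^{1/2}\|\le1/2$ and $DH_lD\preceq\sqrt{a_nb_n}\,\Xi$. Since $(I-X)^{-1}\preceq I+X+2X^2$ for symmetric $X$ with $\|X\|\le1/2$,
\[
\tr(H_l^{-1}\mp D)^{-1}-\tr H_l\mp\ip{H_l^2}D\le2\ip{H_l^2}{DH_lD}\le2\sqrt{a_nb_n}\,\ip{H_l^2}\Xi .
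\]
Add these bounds, with the upper signs for $l=1$ and the lower signs for $l=2$. By \eqref{eq:reuse}, $r_n\le2a_n^{3/2}b_n^{1/2}$. The geometric mean of this bound and the bound $r_n\le\Gamma$ gives \eqref{eq:rem}.

Finally, $L_n$ is determined at time $n-1$, so
\[
\E f(\mathbf Q_{n_*})=\E\sum_nr_n+\E\sum_nL_n(\E_{n-1}\partial\mathbf Q_n).
\]
By \eqref{eq:rem}, H\"older's inequality and \eqref{eq:ab}, the first term is at most $\Gamma\gamma^{1/8}\tau$. By \eqref{eq:L}, \eqref{eq:Q} and \eqref{eq:delta}, the second is at most $\Gamma\sqrt\gamma\,\tau$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:cur}}

Let $\xi=\eps/100$. Apply Theorem~\ref{thm:main} to the column blocks, with $\xi$ in place of $\eps$ and with $\theta=1-\xi$. Take $\gamma_1=\gamma_0/s$, so that $\tau_C\ge c/s\ge1/\gamma_0$. With probability at least $1-\xi$, at most $(1+\eps)\tau_C$ blocks are selected. Let $C$ consist of the corresponding blocks of $A$, and put $\beta=(1+\xi)/(1-\xi)$.

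Conjugation by $(AA^T+\lambda_cI)^{1/2}$ turns $(1-\theta)^{-1}M+I-P$ into $\widehat M+\lambda_cI$, where $\widehat M\succeq0$ has range inside $\range C$. Since $I-CC^\dagger\preceq\lambda_c(\widehat M+\lambda_cI)^{-1}$, part (b) gives
\[
X:=\E[I-CC^\dagger]\preceq\beta X_0,\qquad X_0:=\lambda_c(AA^T+\lambda_cI)^{-1}.
\]
Up to the factor $\beta$, this is the expected residual of determinantal sampling of individual columns; compare~\cite{dkm}. Write $e=\|A-A_k\|_F^2$. The definition of $\lambda_c$ gives $c\le k+e/\lambda_c$, so $\lambda_c\le e/(c-k)$. Hence
\[
\E\|A-CC^\dagger A\|_F^2\le\beta\lambda_cc\le\beta\,\frac c{c-k}\,e .
\]

For the second claim, select the row blocks independently in the same way. Then $Y:=\E[I-R^\dagger R]\preceq\beta Y_0$, where $Y_0=\lambda_r(A^TA+\lambda_rI)^{-1}$. By Pythagoras and independence,
\[
\E\|A-CUR\|_F^2=\psi(X,Y):=\|A\|_F^2-\tr\big[(I-X)A(I-Y)A^T\big].
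\]
All of $X,Y,X_0,Y_0$ lie between $0$ and $I$. The identity $\psi(X,Y)=\ip Y{A^TA}+\ip X{A(I-Y)A^T}$ therefore shows that $\psi(X,Y)\le\beta\psi(X_0,Y)$. Symmetrically, $\psi(X_0,Y)\le\beta\psi(X_0,Y_0)$. Moreover,
\[
\psi(X_0,Y_0)=\sum_j\sigma_j^2\Big(1-\frac{\sigma_j^2}{\sigma_j^2+\lambda_c}\cdot\frac{\sigma_j^2}{\sigma_j^2+\lambda_r}\Big)\le\sum_j\min\{\sigma_j^2,\lambda_c+\lambda_r\},
\]
which is at most $e+k(\lambda_c+\lambda_r)\le(1+\frac k{c-k}+\frac k{r-k})e$.

Conditioning on the bounds for the numbers of blocks multiplies each expected error by at most $1/(1-2\xi)$. Since $\beta^2/(1-2\xi)\le1+\eps$, both claims follow. \qed

\subsection{Proofs of Corollaries~\ref{cor:cover} and~\ref{cor:rit}}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Let $d_v=\sum_{e\ni v}x_e\ge1$. For each $v\in e$, give $V_e$ a column equal to $\sqrt{x_e/d_v}$ times the $v$-th coordinate vector. Then $P=I$ and the $x_e$ are scores. The nonzero singular values of $V_e^TV_{e'}$ are $\sqrt{x_ex_{e'}}/d_v$ for $v\in e\cap e'$. Hence
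\[
\gamma\tau=\sum_{u<v}\Big(\frac1{d_ud_v}\sum_{e\ni u,v}x_e\Big)^2\le\delta\binom s2\tau .
\]
Apply Theorem~\ref{thm:main} with $\eps/7$ in place of $\eps$ and with $\theta=1-\eps/7$. Some outcome has $g\le(1+\eps)\tau$ and $M\succ0$. The selected edges then cover every vertex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rit}]
Here $\tau=k/s$. Let $\xi=\eps/(7s)$, and apply Theorem~\ref{thm:main} with $\xi$ in place of $\eps$ and with $\theta=1-\xi$. After rescaling the weights, we obtain $M=\sum_{i\in\mathcal I}B_iT_iB_i^T$ with $\xi^2I\preceq M\preceq4I$ and $k\le s|\mathcal I|\le(1+4\xi)k$. In particular, $T_i\preceq4I$.

We use the following case of the theorem of Spielman and Srivastava~\cite{ss}. If $\sum_{j=1}^nz_jz_j^T=I_k$, then some $\lfloor(1-\xi)^2k\rfloor$ of the $z_j$ have Gram matrix at least $\xi^2(k/n)I$. Apply it to the $s|\mathcal I|\le2k$ columns of the matrices $M^{-1/2}B_iT_i^{1/2}$. At most $6\xi k+1$ columns are omitted, so at least $k/s-6\xi k-1\ge(1-\eps)k/s-1$ blocks keep all their columns. For these blocks $T_i$ is invertible. Summing over them, for any vectors $y_i\in\R^s$,
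\[
\Big\|\sum_iB_iy_i\Big\|^2\ge\xi^2\Big\|\sum_iM^{-1/2}B_iT_i^{1/2}\big(T_i^{-1/2}y_i\big)\Big\|^2\ge\frac{\xi^4}8\sum_i\|y_i\|^2 .
\]
Finally, $\xi^2/\sqrt8\ge\eps^2/(150s^2)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:random} and~\ref{prop:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Put $x=c/n$, and note that $\sum_{a,b}(v_a^Tv_b)^2=\|P\|_F^2\le c$. We have $x\le x_i\le x+\|V_i^TV_i-xI\|_F$, and
\[
\E\|V_i^TV_i-xI\|_F^2\le\frac{s(s-1)c}{n(n-1)}\le\frac{s^2c}{n^2}.
\]
This proves both claims about $\tau$.

Each diagonal term of $\gamma\tau$ is at most $\|V_i^TV_i\|_F^4/x_i^2\le s^2x^2$, so these terms sum to at most $sc^2/n$. The off-diagonal terms vanish unless $s\ge2$ and $n\ge4$. For $i\ne j$, the Cauchy--Binet formula shows that $\sum_{a<b}\sigma_a^2\sigma_b^2$ is the sum of the squares of the $\binom s2^2$ minors of order two of $V_i^TV_j$. Each minor involves four distinct, uniformly random vectors. Its expected square is therefore at most $4c^2/(n(n-1)(n-2)(n-3))\le44c^2/n^4$. The off-diagonal terms thus have total expectation at most
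\[
\frac{n^2}{s^2}\cdot\frac1{x^2}\cdot\frac{s^4}4\cdot\frac{44c^2}{n^4}=11s^2 .
\]
Dividing by $\tau\ge c/s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use a standard first-moment argument. Let $D=\lfloor\exp(se^{-4d}/(4d))\rfloor$, which is at least $4d$ for large $s$, and let $u\ge D$. Take $s$ classes of $u$ vertices each, and $Du$ labelled edges. Independently in each class, assign the edges to the vertices uniformly at random, with $D$ edges per vertex. This gives an $s$-uniform, $D$-regular multihypergraph on $k=su$ vertices. Form the blocks as in Corollary~\ref{cor:cover}, with $x_e=1/D$. Then $\tau=u=k/s$.

Fix a set of $du$ edges. It misses a given vertex with probability at least $(1-2d/D)^D\ge e^{-4d}$. Within one class, these edges occupy a uniformly random set of $du$ of the $Du$ slots. The slot indicators are negatively associated~\cite{jp}. This implies that increasing events depending on disjoint sets of slots hold together with probability at most the product of their probabilities. So the fixed set covers all vertices with probability at most $\exp(-sue^{-4d})$. There are at most $(eD)^{du}\le\exp(sue^{-4d}/2)$ such sets when $s$ is large. Hence a cover by $du$ edges exists with probability less than $1/2$.

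For two vertices in different classes, the number of common edges is hypergeometric with mean $D/u\le1$. Its second moment is at most $2D/u$. By the formula for $\gamma\tau$ in the proof of Corollary~\ref{cor:cover},
\[
\E\gamma\le\frac1u\binom s2u^2\cdot\frac{2D}{uD^2}\le\frac{s^2}D .
\]
By Markov's inequality, some outcome has $\gamma\le2s^2/D$ and no cover by $du$ edges. For large $s$, we have $2s^2/D\le e^{-c_ds}$ with $c_d=e^{-4d}/(8d)$.
\end{proof}

\end{document}
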